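\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\e}{\varepsilon}
\newcommand{\BX}{{\bf X}}
\newcommand{\BK}{{\bf K}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\dbE}{\mathbb E}
\newcommand{\dbQ}{\mathbb Q}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wait}{{\rm wait}}
\newcommand{\act}{{\rm act}}

\begin{document}
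\title{Max-plus Limits of Stationary Risk-sensitive Equilibria\\ for Finite Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a finite horizon, Mei proved that limits of time-inconsistent $\e$-risk-sensitive equilibria, as $\e\to0^+$, are equilibria of the limiting min-max problem. We study the same limit for stationary equilibria of discounted Markov decision processes with finitely many states and actions. On an open set of models the analogous statement is false: the equilibria converge to a deterministic policy which is not an equilibrium. The correct limit is a max-plus equilibrium, which records the exponential rates of the vanishing action probabilities. If the costs are rationally independent modulo the transition rates, then for all but countably many discount factors the max-plus equilibria are finite and odd in number, and are in bijection with the $\e$-equilibria for small $\e$. If the transition probabilities also have constant prefactors up to $O(\e)$, each rare action has probability asymptotic to $\e^{\sigma}P(\log\e)e^{-a/\e}$ with $P$ periodic. Without the independence assumption, a nine-state model can have infinitely many isolated max-plus equilibria, and at least of order $\log(1/\e)$ $\e$-equilibria.
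\end{abstract}

\section{Introduction}

Consider a Markov decision process (MDP) with a finite state space $\BX$, finite nonempty action sets $U(x)$, a cost $c$ on $\BK:=\{(x,u):u\in U(x)\}$, and transition probabilities $q^\e(z;x,u)$ which depend on a small parameter $\e>0$. Given a discount factor $\beta\in(0,1)$, the risk-sensitive cost functional is
\begin{equation}\label{cost}
\e\log\dbE\big[\exp(\e^{-1}\cJ)\big],\qquad \cJ:=\sum_{t=0}^\infty\beta^tc(X_t,U_t).
\end{equation}
Under this criterion, an event of probability $e^{-\gamma/\e}$ can change the cost by an amount of order one.

Risk-sensitive MDPs go back to \cite{HM}. A policy minimizing \eqref{cost} is in general not stationary; see \cite{Jaq,CS} and the recent work \cite{BPS}. A decision maker who applies \eqref{cost} again at a later date may therefore want to abandon it \cite{Os}, so the problem is time-inconsistent although the discounting is exponential. Mei \cite{Mei} treated such problems through equilibria, that is, policies which cannot be improved by changing the current action alone. For a finite horizon and countably many states, he constructed deterministic $\e$-equilibria by backward induction. He then proved that their limit points as $\e\to0^+$ are equilibria of the limit problem.

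When the horizon is infinite there is no last step, and it is usual to look for stationary equilibria. These may have to be randomized. For risk-neutral criteria with non-exponential discounting, their existence is studied in \cite{JN,BHWZ}, and an entropy-regularized version in \cite{CW}. To our knowledge, their behavior in the limit considered by Mei has not been studied. A new effect appears there. The randomization of the future selves lies inside the exponential in \eqref{cost}, so an action whose probability tends to zero can still determine the choice of the present self.

We now fix the notation. A (stationary) policy $\pi$ assigns a probability $\pi(x,\cdot)$ on $U(x)$ to each state $x$. Its \emph{rate} is $-\e\log\pi\in[0,\infty]^{\BK}$. For $k\in\BK$, let $\cH^\e(k;\pi)$ be the cost \eqref{cost} when $(X_0,U_0)=k$ and all later actions are drawn from $\pi$. A self at $x$ who uses a lottery $\mu$ pays $\e\log\sum_u\mu(u)\exp(\cH^\e(x,u;\pi)/\e)$. This is minimal exactly when $\mu$ is carried by the minimizers of $\cH^\e(x,\cdot;\pi)$.

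\begin{definition}\label{def}
(1) A policy $\pi$ is an \emph{$\e$-equilibrium} if
\begin{equation}\label{opt}
\pi(x,u)>0\quad\Longrightarrow\quad\cH^\e(x,u;\pi)=V^\e(x;\pi):=\min_{w\in U(x)}\cH^\e(x,w;\pi).
\end{equation}

(2) A policy $\pi$ is an \emph{equilibrium of the limit problem} if \eqref{opt} holds with $\lim_{\e\to0^+}\cH^\e(\cdot;\pi)$ in place of $\cH^\e(\cdot;\pi)$.
\end{definition}

Throughout, we assume that $-\e\log q^\e$ converges to a rate function $I$. We prove the following.
\begin{itemize}
\item Every limit point of the rates of $\e$-equilibria solves a max-plus version of \eqref{opt} (Theorem \ref{thm:limit}). The rates cannot be discarded. On an open set of three-state models, the $\e$-equilibria converge to a deterministic policy, and yet the limit problem has no stationary equilibrium (Example \ref{ex1}).
\item Suppose that the costs are rationally independent modulo the values of $I$, and that $\beta$ lies outside a countable set. Then there is an odd number of max-plus equilibria. For small $\e$ each of them corresponds to exactly one $\e$-equilibrium, there are no other $\e$-equilibria, and all randomization is exponentially rare (Theorem \ref{thm:main}). Thus we obtain a converse to the limit theorem, and convergence without passing to subsequences.
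\item If in addition $q^\e=(\kappa+O(\e))e^{-I/\e}$, the probabilities of the rare actions have a power-law and a log-periodic prefactor (Theorem \ref{thm:sharp}). Both can be nontrivial (Example \ref{ex1}).
\item Finiteness can fail without the independence assumption. Even with it, the number of equilibria is not bounded in terms of the numbers of states and actions (Example \ref{ex2}).
\end{itemize}

Several of the ideas have precedents. Max-plus probability is the standard description of risk-sensitive limits \cite{FKS}, and Nash equilibria of static games in max-plus mixed strategies were considered in \cite{Rad}. Generic regularity and oddness are classical for finite games \cite{Har}. Lifting solutions from a piecewise linear system is the principle of Viro's method for polynomial equations \cite{Stu}. Here the equations are not polynomial, and the limit system can have infinitely many linear pieces. Moreover, the payoff of one self cannot be perturbed separately, because all selves share the cost $c$. We obtain regularity by comparing generating functions of worst-case paths at $\beta=0$.

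Section \ref{sec:PR} contains the assumptions and some lemmas. Section \ref{sec:TE} introduces max-plus equilibria and proves their generic regularity. Section \ref{sec:con} proves the convergence theorems. Two examples are given in Section \ref{sec:exp}, and Section \ref{sec:rem} concludes.

\section{Preliminary Results}\label{sec:PR}

\subsection{The Large Deviation Limit}

The following assumption is in force in the whole paper. The interval $[0,\infty]$ carries its compact topology.

\medskip
{\bf Assumption (A)}: For all $z\in\BX$ and $k\in\BK$, the limit $I(z;k):=\lim_{\e\to0^+}-\e\log q^\e(z;k)$ exists in $[0,\infty]$.
\medskip

Since $\BX$ is finite, $\min_zI(z;k)=0$. The compact set of \emph{max-plus policies} is
$$\cA:=\Big\{a\in[0,\infty]^{\BK}:\min_{u\in U(x)}a(x,u)=0\text{ for every }x\Big\}.$$
Given $a\in\cA$, a move from $k$ to $l=(z,w)$ has rate $r(k,l):=I(z;k)+a(l)$. The move is \emph{free} if $r(k,l)=0$. There is a free move from every $k$. The \emph{score} of a path $\omega=(k_t)_{t\ge0}$ in $\BK$ and the limit Hamiltonian are
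$$S(\omega;a):=\sum_{t\ge0}\beta^tc(k_t)-\sum_{t\ge1}r(k_{t-1},k_t),\qquad \cH(k;a):=\max_{\omega:\,k_0=k}S(\omega;a).$$
The maximum is attained because $S$ is upper semicontinuous on a compact product space. A maximizer is called a \emph{worst path} from $k$. We write $R:=2\max|c|/(1-\beta)$, so that $|\cJ|\le R/2$.

\begin{lemma}\label{lem:ld}
{\rm(1)} $\cH(k;a)$ is jointly continuous in $(\beta,c,I,a)$.

{\rm(2)} If $\e_n\to0$ and $-\e_n\log\pi_n\to a$, then $a\in\cA$ and $\cH^{\e_n}(k;\pi_n)\to\cH(k;a)$.
\end{lemma}

\begin{proof}
Define $\cH_T$ and $\cH^\e_T$ by keeping only the times $t\le T$. Clearly $|\cH^\e-\cH_T^\e|\le\beta^TR$. Also $|\cH-\cH_T|\le\beta^TR$, since the omitted rates are nonnegative and every finite path has a free continuation.

The function $\cH_T$ is finite, and it is the maximum of finitely many continuous functions with values in $[-\infty,\infty)$. This gives (1). In (2), $a\in\cA$ because $\max_u\pi_n(x,u)\ge1/|U(x)|$. The quantity $\exp(\cH_T^\e/\e)$ is a sum of $|\BK|^T$ terms, one for each path. Along the given sequence, $\e\log$ of each term tends to the truncated score of its path. Hence $\cH_T^{\e_n}(k;\pi_n)\to\cH_T(k;a)$, and we let $T\to\infty$.
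\end{proof}

\subsection{Preliminary Lemmas}

Given $a\in\cA$, let $v(k)$ be the largest discounted cost of a path from $k$ which makes only free moves. It satisfies $v(k)=c(k)+\beta\max\{v(l):r(k,l)=0\}$, and it depends on $a$ only through the set $\{a=0\}$.

\begin{lemma}\label{lem:path}
Let $\delta>0$ be a lower bound for the positive values of $a$ and $I$, and let $\beta^TR<\delta$. Then
\begin{equation}\label{prefix}
\cH(k_0;a)=\max_{k_1,\dots,k_T}\Big[\sum_{t<T}\beta^tc(k_t)-\sum_{t=1}^Tr(k_{t-1},k_t)+\beta^Tv(k_T)\Big].
\end{equation}
Every initial segment of a worst path extends to an eventually periodic worst path. If the worst path from $k_0$ is unique, then it is eventually periodic, the maximizer in \eqref{prefix} is unique, and for $t\ge T$ the pair $k_{t+1}$ is the only maximizer of $v$ among the free successors of $k_t$.
\end{lemma}

\begin{proof}
Suppose that a path makes a non-free move after time $T$. Replacing its tail by a free one saves at least $\delta$ in rates and changes the discounted cost by at most $\beta^TR$. So the worst paths are exactly the maximizers in \eqref{prefix}, continued by free moves which maximize $v$. From any time $t\ge T$ on, we may use a fixed choice of such a move at each pair, and this gives an eventually periodic path. All the assertions follow.
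\end{proof}

For a stochastic matrix $P$ on $\BK$ and $s>0$, put $\Phi_P(k,s):=\dbE^P_k[e^{s\cJ}]$.

\begin{lemma}\label{lem:pert}
If $\sum_l|P(k,l)-P'(k,l)|\le\eta$ for every $k$, then
$$|\log\Phi_P(k,s)-\log\Phi_{P'}(k,s)|\le\frac{\eta\,sR\,e^{sR}}{1-\beta}.$$
\end{lemma}

\begin{proof}
Replace $P$ by $P'$ one time step after another. Given $k_0,\dots,k_t$, the oscillation of $e^{s\cJ}$ is at most $s\beta^tRe^{sR/2}$. So the replacement at step $t$ changes the expectation by at most $\eta s\beta^tRe^{sR/2}$, and the resulting expectations converge to $\Phi_{P'}$. Sum over $t$ and use $\Phi_P,\Phi_{P'}\ge e^{-sR/2}$.
\end{proof}

Next we state the independence assumption. Let $\cI$ be the linear span over $\dbQ$ of the finite values of $I$.

\medskip
{\bf Assumption (B)}: If $p\in\dbQ^{\BK}$ and $\la p,c\ra\in\cI$, then $p=0$.
\medskip

For each $I$, this excludes only a countable union of hyperplanes of costs $c$. Let $\cR$ be the set of rational functions with rational coefficients and no pole in $(-1,1)$.

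\begin{lemma}\label{lem:gen}
Under Assumption {\rm(B)} there is a countable set $B\subset(0,1)$, depending only on $c$ and $I$, such that for $\beta\notin B$,
\begin{equation}\label{indep}
p\in\cR^{\BK}\text{ and }\la p(\beta),c\ra\in\cI\quad\Longrightarrow\quad p\equiv0.
\end{equation}
\end{lemma}

\begin{proof}
Let $p\not\equiv0$ and $i\in\cI$. If $\la p(s),c\ra-i$ vanished identically in $s$, every Taylor coefficient $p_j\in\dbQ^{\BK}$ of $p$ at $0$ would satisfy $\la p_j,c\ra\in\cI$. By (B) we would get $p\equiv0$. So this rational function of $s$ has finitely many zeros. Let $B$ collect the zeros in $(0,1)$ over the countably many pairs $(p,i)$.
\end{proof}

The last assumption is used only for the prefactors in Theorem \ref{thm:sharp}.

\medskip
{\bf Assumption (C)}: Whenever $I(z;k)<\infty$, we have $q^\e(z;k)=(\kappa(z;k)+O(\e))e^{-I(z;k)/\e}$ for some $\kappa(z;k)>0$.

\section{Time-inconsistent Max-plus Equilibrium}\label{sec:TE}

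\subsection{Existence}

\begin{definition}
A max-plus policy $a\in\cA$ is a \emph{max-plus equilibrium} if
\begin{equation}\label{mp}
a(x,u)<\infty\quad\Longrightarrow\quad\cH(x,u;a)=V(x;a):=\min_{w\in U(x)}\cH(x,w;a).
\end{equation}
A pair $(x,u)$ with $\cH(x,u;a)=V(x;a)$ is called a \emph{best response}.
\end{definition}

The rate of a fixed policy $\pi$ tends to $0$ on the support of $\pi$ and equals $\infty$ elsewhere. By Lemma \ref{lem:ld}, the limit in Definition \ref{def}(2) exists, and the equilibria of the limit problem correspond to the max-plus equilibria with values in $\{0,\infty\}$.

\begin{theorem}\label{thm:limit}
Under Assumption {\rm(A)}, the following hold.

{\rm(1)} An $\e$-equilibrium exists for every $\e>0$.

{\rm(2)} Let $\pi_n$ be $\e_n$-equilibria with $\e_n\to0$. Every limit point $a$ of their rates is a max-plus equilibrium, and $V^{\e_n}(\cdot;\pi_n)\to V(\cdot;a)$ along the corresponding subsequence.

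{\rm(3)} The set of max-plus equilibria is nonempty and compact.
\end{theorem}

\begin{proof}
(1) By Lemma \ref{lem:pert}, $\cH^\e$ is continuous in $\pi$. Let ${\rm Proj}$ be the Euclidean projection onto the set of policies, which is a product of simplices. The $\e$-equilibria are the fixed points of
\begin{equation}\label{nash}
F^\e(\pi):={\rm Proj}\big(\pi-\cH^\e(\cdot;\pi)\big),
\end{equation}
so Brouwer's theorem applies.

(2) If $a(x,u)<\infty$, then $\pi_n(x,u)>0$ for large $n$ in the subsequence. Pass to the limit in \eqref{opt} by Lemma \ref{lem:ld}(2).

(3) The set is nonempty by (1), (2) and the compactness of $[0,\infty]^{\BK}$. It is closed by the argument of (2), using Lemma \ref{lem:ld}(1).
\end{proof}

\subsection{Regularity}

For a max-plus equilibrium $a$, we call $E:=\{k\in\BK:0<a(k)<\infty\}$ its set of \emph{rare actions}. For a path $\omega$ of finite score, let $n_\omega\in\mathbb Z^E$ count the visits to each element of $E$ at times $t\ge1$. These counts are finite.

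\begin{definition}\label{def:reg}
A max-plus equilibrium $a$ is \emph{regular} if the following hold.

(R1) Each state $x$ has exactly one action $\varphi(x)$ with $a(x,\varphi(x))=0$, and every best response has finite rate. For $e=(x,u)$ we write $\bar e:=(x,\varphi(x))$.

(R2) There is a unique worst path from each $k\in\{e,\bar e:e\in E\}$. We denote its count vector by $n_k$.

(R3) The $E\times E$ integer matrix $N$ with rows $N_e:=n_e-n_{\bar e}$ is invertible.
\end{definition}

If $E$ is empty, (R2) and (R3) are void.

\begin{theorem}\label{thm:reg}
Under Assumptions {\rm(A)} and {\rm(B)}, if $\beta\notin B$, then every max-plus equilibrium is regular.
\end{theorem}

\begin{proof}
Let $a$ be a max-plus equilibrium. Choose any $\varphi$ with $a(x,\varphi(x))=0$ for all $x$, and define $\bar e$ accordingly. Let $E'$ be the set of best responses $(x,u)$ with $u\ne\varphi(x)$. Then $E\subset E'$ by \eqref{mp}.

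For an eventually periodic path $\omega=(k_t)$, put
$$m_\omega(s):=\sum_{t\ge0}s^t{\bf 1}_{k_t}\in\cR^{\BK},$$
where ${\bf 1}_k$ is the $k$th unit vector. If $\omega$ has finite score, only finitely many of its moves are not free, and so
\begin{equation}\label{modI}
S(\omega;a)-\la m_\omega(\beta),c\ra+\la n_\omega,a|_E\ra\in\cI.
\end{equation}
By Lemma \ref{lem:path} we can choose an eventually periodic worst path from each $k$. Write $m_k,n_k$ for its vectors. For $e\in E'$ set $M_e:=m_e-m_{\bar e}$ and $N_e:=n_e-n_{\bar e}$. Both $e$ and $\bar e$ are best responses, so \eqref{modI} gives
\begin{equation}\label{tie}
\la M_e(\beta),c\ra-\la N_e,a|_E\ra\in\cI,\qquad e\in E'.
\end{equation}
The vectors $M_e(0)={\bf 1}_e-{\bf 1}_{\bar e}$, $e\in E'$, are linearly independent.

Suppose that $\sum_{e\in E'}y_eN_e=0$ with rational $y_e$. By \eqref{tie} and \eqref{indep}, $\sum_ey_eM_e\equiv0$. Evaluating at $s=0$ gives $y=0$. Thus the $|E'|$ vectors $N_e\in\dbQ^E$ are linearly independent. Since $E\subset E'$, we conclude that $E=E'$ and that $N$ is invertible. The equality $E=E'$ is (R1).

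It remains to prove (R2). If there were two worst paths from some $k$, Lemma \ref{lem:path} would give two distinct eventually periodic ones, $\omega$ and $\omega'$. Since $N$ is invertible, $n_\omega-n_{\omega'}=\sum_ey_eN_e$ with rational $y_e$. Put
$$p:=m_\omega-m_{\omega'}-\sum_{e\in E}y_eM_e.$$
The two scores are equal, so \eqref{modI} and \eqref{tie} give $\la p(\beta),c\ra\in\cI$. Hence $p\equiv0$. The paths start at the same pair, so evaluation at $s=0$ gives $y=0$. Then $m_\omega\equiv m_{\omega'}$, which means $\omega=\omega'$. This is a contradiction.
\end{proof}

\begin{remark}
Only \eqref{indep} was used. It also holds for any fixed transcendental $\beta$ and almost every $c$, because then $p(\beta)\neq0$ for each of the countably many $p\not\equiv0$.
\end{remark}

\section{The Convergence of $\e$-equilibria}\label{sec:con}

We first work near one regular max-plus equilibrium $a$. Let $D\subset(0,\infty)^E$ be a small closed ball centered at $a|_E$. For $b\in D$, let $a[b]\in\cA$ be obtained from $a$ by putting the values $b$ on $E$. For small $\e$, let $\pi^\e[b]$ be the policy which gives probability $e^{-b_l/\e}$ to each $l\in E$ and the remaining probability at $x$ to $\varphi(x)$.

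Let $\delta>0$ be a lower bound for the positive values of $I$ and of all $a[b]$, $b\in D$. Fix $T$ such that $\beta^TR<\delta/2$ and the paths in (R2) are periodic from time $T$ on. Each expression in the brackets of \eqref{prefix}, evaluated at $a[b]$, is affine in $b$ or identically $-\infty$. We shrink $D$ so that, for each $k$ in (R2), the unique maximizer at $a$ remains the unique maximizer on all of $D$. Then
\begin{equation}\label{affine}
\cH(k;a[b])=\cH(k;a)-\la n_k,b-a|_E\ra,\qquad b\in D.
\end{equation}
Let $P^\e_b(k,(z,w)):=q^\e(z;k)\,\pi^\e[b](z,w)$ be the transition matrix on $\BK$ under $\pi^\e[b]$.

\begin{lemma}\label{lem:local}
Let $k$ be as in {\rm(R2)}, with worst path $(k_t)$. As $\e\to0^+$, the function
$$b\mapsto\cH^\e(k;\pi^\e[b])-\cH(k;a[b])$$
tends to zero uniformly on $D$, and so does its Lipschitz constant. Moreover, uniformly on $D$,
\begin{equation}\label{dominant}
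e^{\cH^\e(k;\pi^\e[b])/\e}=(1+o(1))\,\Phi_{P_b^\e}(k_T,\beta^T/\e)\prod_{t<T}e^{\beta^tc(k_t)/\e}P^\e_b(k_t,k_{t+1}).
\end{equation}
\end{lemma}

\begin{proof}
By the Markov property, $e^{\cH^\e(k;\pi^\e[b])/\e}=\sum_\omega e^{L^\e_\omega(b)/\e}$. Here $\omega=(l_0,\dots,l_T)$ runs over the paths of positive probability from $k$, and
$$L^\e_\omega(b):=\sum_{t<T}\big[\beta^tc(l_t)+\e\log P^\e_b(l_t,l_{t+1})\big]+\e\log\Phi_{P_b^\e}(l_T,\beta^T/\e).$$
Apply Lemma \ref{lem:ld}(2) with the cost $\beta^Tc$. For this cost no worst path makes a non-free move, because $\beta^TR<\delta$. So the last term tends to $\beta^Tv(l_T)$, uniformly on the compact set $D$. Thus $L_\omega^\e$ converges uniformly to the bracket in \eqref{prefix}, which may be $-\infty$. On $D$ the bracket of the worst path exceeds the finitely many others by a positive margin. Hence its share of the sum tends to $1$ uniformly. This proves \eqref{dominant} and the uniform convergence.

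The matrix $P^\e_b$ is Lipschitz in $b$ with constant $O(\e^{-1}e^{-\delta/\e})$, and so are the functions $\log\pi^\e[b](x,\varphi(x))$. By Lemma \ref{lem:pert}, $\log\Phi_{P_b^\e}(l_T,\beta^T/\e)$ is Lipschitz in $b$ with constant $O(\e^{-2}e^{-\delta/(2\e)})$. Therefore the Lipschitz constant of $L^\e_\omega(b)+\la n_\omega,b\ra$ tends to zero, where $n_\omega$ counts the rare actions among $l_1,\dots,l_T$.

Along any segment in $D$, the derivative of $\cH^\e(k;\pi^\e[b])$ is almost everywhere the average of the derivatives of the $L^\e_\omega$, weighted by their shares of the sum. It therefore converges uniformly to the derivative of $-\la n_k,b\ra$. Together with \eqref{affine}, this proves the claim on the Lipschitz constant.
\end{proof}

We use the following standard properties of the fixed point index for a continuous self-map of a compact convex polytope \cite{GD}. If there are finitely many fixed points, their indices sum to $1$. If a neighborhood of an isolated fixed point is mapped into a face, the index can be computed within that face. At a point in the relative interior of the face, it is then the local degree of the identity minus the map.

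\begin{lemma}\label{lem:lift}
A regular max-plus equilibrium $a$ has arbitrarily small neighborhoods $O$ in $[0,\infty]^{\BK}$ with the following properties. The only max-plus equilibrium in $O$ is $a$. For small $\e$, exactly one $\e$-equilibrium has its rate in $O$. This equilibrium is $\pi^\e[b^\e]$ with $b^\e\to a|_E$, and its index for the map \eqref{nash} is $\pm1$.
\end{lemma}

\begin{proof}
By (R1), each pair $(x,u)$ with $a(x,u)=\infty$ has a strictly larger value of $\cH(\cdot;a)$ than $(x,\varphi(x))$. By Lemma \ref{lem:ld}(1), this remains true on $O\cap\cA$ for every small enough compact neighborhood $O$ of $a$. We may assume that the $E$-coordinates of the points of $O$ lie in $D$. By Lemma \ref{lem:ld}(2) and compactness, the same strict inequalities hold for $\cH^\e(\cdot;\pi)$ whenever $\e$ is small and the rate of $\pi$ is in $O$.

Consequently, a max-plus equilibrium in $O$ has the form $a[b]$. By \eqref{affine} it satisfies $N(b-a|_E)=0$, so it equals $a$. Likewise, a policy with rate in $O$ is an $\e$-equilibrium if and only if it has the form $\pi^\e[b]$ and
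$$G^\e_e(b):=\cH^\e(e;\pi^\e[b])-\cH^\e(\bar e;\pi^\e[b])=0\qquad\text{for all }e\in E.$$
By Lemma \ref{lem:local},
$$G^\e(b)=-N(b-a|_E)+g^\e(b),$$
where the supremum norm and the Lipschitz constant of $g^\e$ on $D$ tend to zero. For small $\e$, the map $b\mapsto a|_E+N^{-1}g^\e(b)$ is a contraction of $D$. Its fixed point $b^\e$ is the only zero of $G^\e$ in $D$, and $b^\e\to a|_E$. In particular the rate of $\pi^\e[b^\e]$ lies in $O$ for small $\e$. The homotopy which scales $g^\e$ to zero shows that $G^\e$ has degree $\pm1$ at $b^\e$.

The projection in \eqref{nash} has the form $F^\e(\pi)(x,u)=(\pi(x,u)-\cH^\e(x,u;\pi)+\lambda_x)^+$, with $\lambda_x$ continuous in $\pi$. At $\pi^\e[b^\e]$ the expression in parentheses is positive on the support and negative off it. So a neighborhood of this policy is mapped into the face which contains it in its relative interior. On that face $b$ is a local coordinate, and $\pi-F^\e(\pi)$ is $\cH^\e$ minus its mean over the support at each state. This is an invertible linear image of $G^\e(b)$, so the index is $\pm1$. If $E$ is empty, the face is a point and the index is $1$.
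\end{proof}

We can now describe all $\e$-equilibria for small $\e$.

\begin{theorem}\label{thm:main}
Let Assumptions {\rm(A)} and {\rm(B)} hold, and let $\beta$ lie outside the countable set $B$. Then the max-plus equilibria form a finite set $\{a_1,\dots,a_m\}$, and $m$ is odd. For all small $\e$ there are exactly $m$ $\e$-equilibria. They can be labelled $\pi_1^\e,\dots,\pi_m^\e$ so that $\pi_i^\e$ has support $\{a_i<\infty\}$ and
$$-\e\log\pi^\e_i\to a_i,\qquad V^\e(\cdot;\pi_i^\e)\to V(\cdot;a_i)\qquad\text{as }\e\to0^+.$$
Each $\pi_i^\e$ converges to a deterministic policy, at a speed exponential in $1/\e$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:reg} and Lemma \ref{lem:lift}, every point of the compact set of max-plus equilibria is isolated. So this set is finite. Choose disjoint neighborhoods $O_i$ of its points as in Lemma \ref{lem:lift}. By Theorem \ref{thm:limit}(2), the rate of every $\e$-equilibrium lies in $\bigcup_iO_i$ for small $\e$. Each $O_i$ contains exactly one such rate. The $m$ indices are $\pm1$ and sum to $1$, so $m$ is odd. The remaining assertions follow from Lemmas \ref{lem:lift} and \ref{lem:ld}(2).
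\end{proof}

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}, the stationary equilibria of the limit problem are deterministic, and for small $\e$ they are exactly the deterministic $\e$-equilibria. If their number is even, then for small $\e$ some $\e$-equilibrium uses an action with positive but exponentially small probability.
\end{corollary}

\begin{proof}
By (R1), the max-plus equilibria with values in $\{0,\infty\}$ have a single action of finite rate at each state. They are exactly the $a_i$ for which $\pi_i^\e$ is deterministic. The last assertion holds because $m$ is odd.
\end{proof}

The next theorem gives the probabilities of the rare actions up to a factor $1+o(1)$. When the hypotheses of Theorem \ref{thm:main} also hold, it applies to every branch $\pi_i^\e$.

\begin{theorem}\label{thm:sharp}
Let Assumptions {\rm(A)} and {\rm(C)} hold. Let $a$ be a regular max-plus equilibrium and let $\pi^\e$ be the $\e$-equilibrium given by Lemma \ref{lem:lift}. For each $l\in E$ there are $\sigma_l\in\mathbb R$ and a positive continuous function $P_l$, having a multiple of $\log(1/\beta)$ as a period, such that
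$$\pi^\e(l)=(1+o(1))\,\e^{\sigma_l}P_l(\log\e)\,e^{-a(l)/\e}.$$
If for every $k$ only one state $z$ has $I(z;k)=0$, then $\sigma_l=0$ and $P_l$ is constant.
\end{theorem}

\begin{proof}
{\it Step 1: reduction to the limit chain.} Let $P^0(k,(z,\varphi(z))):=\kappa(z;k)$ if $I(z;k)=0$, and let the other entries of $P^0$ vanish. This is a stochastic matrix whose support is the set of free moves. We claim that, uniformly on $D$,
\begin{equation}\label{tail}
\Phi_{P^\e_b}(k,\beta^T/\e)=(1+o(1))\,\Phi_{P^0}(k,\beta^T/\e).
\end{equation}
Delete the non-free moves from $P_b^\e$ and normalize the rows. The matrix changes by at most $e^{-(\delta-o(1))/\e}$. By Lemma \ref{lem:pert} and $\beta^TR<\delta/2$, this changes $\log\Phi$ by $o(1)$. The new entries are $P^0(k,l)(1+O(\e))$. So the likelihood ratio of the two chains over the first $\lceil\e^{-1/2}\rceil$ steps is $1+o(1)$. The later costs contribute $o(1)$ to $\cJ/\e$. This proves \eqref{tail}.

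{\it Step 2: asymptotics for the limit chain.} Put $\Psi(k,s):=e^{-sv(k)}\Phi_{P^0}(k,s)\le1$. For $s\ge1$, consider the event that the chain follows a free path attaining $v(k)$ for $\lceil\log s/\log(1/\beta)\rceil$ steps. On this event $s(v(k)-\cJ)\le R$. Hence $\Psi(k,s)\ge c_1s^{-c_2}$ with constants $c_1,c_2>0$. The Markov property gives
$$\Psi(k,s)=\sum_lP^0(k,l)\,e^{-sd(k,l)}\,\Psi(l,\beta s),\qquad d(k,l):=v(k)-c(k)-\beta v(l),$$
and $d\ge0$ on free moves.

Let $k$ be as in (R2), with worst path $(k_t)$. For $t\ge T$, Lemma \ref{lem:path} shows that $k_{t+1}$ is the only free successor of $k_t$ with $d=0$. Let $\ell$ be the period of the path, and let $\beta^{\ell\theta_k}$ be the product of the entries of $P^0$ along one period. Iterating $\ell$ times and using the lower bound on $\Psi$, we get for some $c_3>0$
$$\Psi(k_T,s)=\beta^{\ell\theta_k}\,\Psi(k_T,\beta^\ell s)\,\big(1+O(e^{-c_3s})\big)\qquad\text{as }s\to\infty.$$
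Set $f(y):=\theta_ky+\log\Psi(k_T,e^y)$ and $h:=\ell\log(1/\beta)$. Then $f(y)-f(y-h)=O(\exp(-c_3e^y))$. These errors are summable along $y+jh$. So $f(y+jh)$ converges as $j\to\infty$ to a continuous $h$-periodic function $\tilde f(y)$, and $f(y)-\tilde f(y)\to0$ as $y\to\infty$.

{\it Step 3: the indifference equations.} Insert Steps 1 and 2 and Assumption (C) in \eqref{dominant}. Uniformly on $D$,
\begin{equation}\label{expansion}
\e^{-1}\cH^\e(k;\pi^\e[b])=\e^{-1}\big(\cH(k;a)-\la n_k,b-a|_E\ra\big)+\theta_k\log\e+f_k(\log\e)+o(1),
\end{equation}
where $f_k$ is continuous and has a multiple of $\log(1/\beta)$ as a period. Put $y^\e:=-(b^\e-a|_E)/\e$, so that $\pi^\e(l)=\exp(y^\e_l-a(l)/\e)$. Since $G^\e(b^\e)=0$ and $\cH(e;a)=\cH(\bar e;a)$,
$$\la N_e,y^\e\ra=(\theta_{\bar e}-\theta_e)\log\e+(f_{\bar e}-f_e)(\log\e)+o(1),\qquad e\in E.$$
Applying $N^{-1}$ proves the formula, with $\sigma=N^{-1}(\theta_{\bar e}-\theta_e)_{e\in E}$. If the limit chain is deterministic, then $\Psi\equiv1$, so each $\theta_k$ is zero and each $f_k$ is constant.
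\end{proof}

\section{Illustrative Examples}\label{sec:exp}

In both examples $\beta\in(0,1)$ is arbitrary and $\dagger$ is an absorbing state of cost zero. A decision state has the two actions $\wait$ and $\act$, and every other state has one action. The first example shows that a limit of $\e$-equilibria need not be an equilibrium of the limit problem.

\begin{example}\label{ex1}
Let $0<\eta<\beta$ and $0<\rho<1$. There are one decision state, one crisis state and $\dagger$. Waiting costs nothing and keeps the state. Acting costs $-1$; it leads to the crisis with probability $e^{-(1+\eta)/\e}$, and to $\dagger$ otherwise. The crisis costs $2(1-\beta)/\beta$ per period. It continues with probability $\rho$, and otherwise leads to $\dagger$.

An endless crisis starting tomorrow has discounted cost $2$. Hence $\cH(\act;a)=\max(-1,-\eta)=-\eta$ for every $a$. If $a(\wait)=0$, waiting forever is free, and so
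\begin{equation}\label{in1}
\cH(\wait;a)\ge0>\cH(\act;a).
\end{equation}
If $a(\wait)=\infty$, then
\begin{equation}\label{in2}
\cH(\wait;a)=\max(-\beta,\beta-1-\eta)<\cH(\act;a).
\end{equation}
Thus every max-plus equilibrium has $0<a(\wait)<\infty$. It follows that \emph{the limit problem has no stationary equilibrium, deterministic or randomized}. By Theorem \ref{thm:limit}, \emph{every family of $\e$-equilibria converges to the policy ``always act''}, although waiting is strictly better against this policy. By Lemma \ref{lem:ld}(1) and compactness, the strict comparisons in \eqref{in1} and \eqref{in2} persist under small changes of $(\beta,c,I)$. So do both conclusions.

We now compute the equilibrium. For $a(\wait)=s\in(0,\infty)$,
$$\cH(\wait;a)=\max_{n\ge0}\big[\max(-\beta^{n+1},\beta^{n+1}-1-\eta)-ns\big].$$
This equals $-\eta$ exactly when
$$s=s^*:=\max_{n\ge1}\frac{\eta-\beta^{n+1}}n.$$
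For all but countably many $\eta$ the maximizer $n$ is unique. Then the equilibrium is regular, with $N=(n)$, and the $\e$-equilibrium is unique for small $\e$. The present self is willing to act because she fears that the next $n$ selves would all wait.

Let $p^\e$ be the equilibrium probability of waiting. By \eqref{dominant}, $e^{\cH^\e(\wait)/\e}\sim(p^\e)^ne^{-\beta^{n+1}/\e}$. Summing over the duration of the crisis gives
$$e^{\cH^\e(\act)/\e}\sim e^{-\eta/\e}\,\psi(2/\e),\qquad\psi(s):=(1-\rho)\sum_{j\ge1}\rho^{j-1}e^{-s\beta^j}.$$
Therefore $p^\e\sim\psi(2/\e)^{1/n}e^{-s^*/\e}$. Write $\rho=\beta^\theta$ with $\theta>0$. As $s\to\infty$,
$$s^\theta\psi(s)=\frac{1-\rho}\rho\sum_{j\in\mathbb Z}(s\beta^j)^\theta e^{-s\beta^j}+o(1).$$
The sum is periodic in $\log s$. As usual for such sums \cite{FGD}, its Fourier coefficients are constant multiples of $\Gamma(\theta+2\pi ij/\log\beta)$, $j\in\mathbb Z$, and none of these vanishes. So in Theorem \ref{thm:sharp} the exponent is $\theta/n>0$ and the periodic factor is not constant.
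\end{example}

The second example shows that Theorem \ref{thm:main} needs a genericity hypothesis, and that the number $m$ is not controlled by the size of the model.

\begin{example}\label{ex2}
There are two decision states $x\in\{0,1\}$. Waiting costs $0$ and normally leads to $1-x$. Acting costs $-(1+x)$ and normally leads to $\dagger$. Put
$$M:=\frac6{\beta(1-\beta)},\qquad\gamma(x,u):=c(x,u)+\beta M-1\ge\beta M-3>0.$$
With probability $e^{-\gamma(x,u)/\e}$, the pair $(x,u)$ leads instead to a crisis state of its own, which costs $M$. From there the process goes to state $0$ if $u=\wait$, and to state $1$ if $u=\act$. It goes directly if $x=0$, and through one extra state of cost zero if $x=1$. So it arrives $2+x$ periods after the decision. There are nine states in all.

{\it The max-plus equilibria.} Let $b=(b_0,b_1)\in(0,\infty)^2$ be the rates of waiting. A crisis caused at time $t\ge1$ adds at most $\beta^2M-\beta M+3=-3$ to the score. Call a path from $(x,u)$ \emph{plain} if it causes a crisis at time $0$ and none later. Every other path has score at most $0$. A plain path of finite score is determined by the time $t\ge2+x$ at which it finally acts.

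For large $j$, take $b_0=b_1=\alpha_j:=(1-\beta)\beta^j$. The score of the plain path is
$$1+(2+x)\alpha_j-f(t)-\beta^t\,{\bf 1}_{\{X_t=1\}},\qquad f(t):=\beta^t+t\alpha_j.$$
Since $f(t+1)-f(t)=\alpha_j(1-\beta^{t-j})$, the minimizers of $f$ are $j$ and $j+1$. The state is $0$ at exactly one of these times, say $t^*$. Any other time $t$ loses at least $2h\alpha_j|t-t^*|$, where $h:=\min(\beta/2,(1-\beta)/4)$.

Let $D_j$ be the square $\max_x|b_x-\alpha_j|\le h\alpha_j$. These squares are disjoint. On $D_j$ the loss is still at least $h\alpha_j|t-t^*|$, and the best score is at least $1/2$ for large $j$. So each of the four pairs $(x,u)$ has a unique worst path, which is the same throughout $D_j$. At the center of $D_j$ the best score does not depend on $u$. Let $G(b)$ be the vector of the differences $\cH(x,\wait;a[b])-\cH(x,\act;a[b])$, $x=0,1$. Counting the waits on the four paths gives, on $D_j$,
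$$G(b)=-N_j\big(b-(\alpha_j,\alpha_j)\big),\qquad
N_j=\begin{pmatrix}0&-1\\1&0\end{pmatrix}\ (j\text{ even}),\quad
N_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\ (j\text{ odd}).$$
Hence \emph{$(\alpha_j,\alpha_j)$ is a regular max-plus equilibrium for every large $j$}. Moreover, every continuous $\tilde G$ with $|\tilde G-G|_\infty\le h\alpha_j$ on $D_j$ has a zero in $D_j$. To see this, apply Brouwer's theorem to $b\mapsto(\alpha_j,\alpha_j)+N_j^{-1}(\tilde G-G)(b)$.

{\it The $\e$-equilibria.} Let $\e$ be small, $\alpha_j\ge\e$ and $b\in D_j$. Then $j=O(\log(1/\e))$, and $\pi^\e[b]$ acts with probability at least $1/2$ at both states. We split $e^{\cH^\e/\e}$ into three parts.
\begin{itemize}
\item A plain path contributes at most $e^{S/\e}$, and the worst path contributes at least a constant times $e^{\cH/\e}$. By the bound on the losses, the plain paths together contribute an amount between two constant multiples of $e^{\cH/\e}$.
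\item The paths without a crisis contribute at most $1$.
\item From a decision state, the probability of a further crisis is at most $2e^{-(\beta M-3)/\e}$. Each later crisis adds at most $\beta^2M$ to $\cJ$. So the remaining paths contribute at most $(1+e^{1/\e})\sum_{i\ge1}(2e^{-3/\e})^i\le1$.
\end{itemize}
Since $\cH\ge1/2$, we get $|G^\e-G|_\infty\le C\e$ on $D_j$, with $C$ depending only on $\beta$. Thus $G^\e$ has a zero in $D_j$ whenever $j$ is large and $\alpha_j\ge\max(1,C/h)\,\e$. \emph{This model therefore has at least}
$$\frac{\log(1/\e)}{\log(1/\beta)}-O(1)$$
\emph{distinct $\e$-equilibria.}

Finally, fix any finite number of the squares $D_j$. By Lemma \ref{lem:ld}(1), each of them still contains a max-plus equilibrium after a small change of $(\beta,c)$. The change can be chosen so that (B) holds and $\beta\notin B$. So the number $m$ in Theorem \ref{thm:main} is unbounded among models with nine states and at most two actions per state.
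\end{example}

\section{Concluding Remarks}\label{sec:rem}

For stationary equilibria of finite discounted MDPs, the large deviations of the decision maker's own actions have to be kept along with those of the noise. For generic costs and discount factors, the resulting max-plus equilibria determine the number, the supports and the exponential rates of all $\e$-equilibria for small $\e$. These equilibria become deterministic in the limit, but Example \ref{ex1} shows that their step-optimality can depend on the randomization which disappears.

Our proofs use the finiteness of the state space, through the gap $\delta$ and the eventual periodicity of worst paths. We do not know whether Theorem \ref{thm:main} has a version for countable state spaces under Lyapunov conditions like those of \cite{Mei}. We also leave open how fast the number of isolated $\e$-equilibria of a non-generic finite model can grow.

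\end{document}
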